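\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent\textit{Step~#1. #2.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\Large\bf Minimax two-sample testing of Gaussian spectral densities\\ with arbitrary outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent stationary Gaussian time series, of any lengths, are observed after an adversary who sees both has replaced up to a known fraction of each by arbitrary values. The minimax $\mathcal L_2$ separation for testing the equality of their spectral densities is determined up to constant factors, for densities that are bounded, bounded away from zero, and H\"older of known order $\eta>1/2$. It is
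\[
n^{-2\eta/(4\eta+1)}+(\eps^2/n)^{\eta/(4\eta+1)}+\eps,
\]
where $n$ is the smaller length and $\eps$ is the larger fraction. The optimal test is randomized and is obtained by duality; no efficient algorithm is claimed. The same argument removes the logarithmic factors from the known sample complexity of Gaussian mean testing under adaptive contamination.
\end{abstract}

\section{Introduction}

Whether two recordings have the same second-order dynamics is usually decided by comparing estimates of their spectra. Real recordings contain spikes, dropouts and bursts of interference. One bad value enters every Fourier coefficient, so it can create a difference between two estimated spectra or hide one. This paper determines how small a difference can still be detected when some observations are wrong in an arbitrary way.

An early test, based on periodogram ratios, is due to \citet{CD86}. Distances between smoothed periodograms were calibrated by the bootstrap in \citet{DP09} and by randomization in \citet{JP15}. Series of unequal lengths were treated by \citet{PH13} and \citet{DL15}. Our starting point is the minimax analysis of \citet{NKE26}. For H\"older smoothness $\eta\ge1/2$, and under a condition linking the two lengths, they give a spline-based test with separation rate $n^{-2\eta/(4\eta+1)}$, where $n$ is the smaller length. Their theory concerns uncontaminated Gaussian data. In their electroencephalography application, however, the lengths differ because of artefact removal, and up to two remaining outliers per signal were so influential that they were discarded before testing. This raises the question of how many outliers any test can withstand.

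Robust spectral analysis goes back at least to \citet{KMT79}, but we know of no minimax separation rate for spectral densities under contamination, even up to logarithmic factors. The closest results concern independent observations. \citet{N22} and \citet{CHLLN23} showed that detecting a mean of norm $\rho\le1$ from $p$-dimensional Gaussian vectors, of which a fraction $\eps$ is adaptively corrupted, takes $p^{1/2}/\rho^2+p\eps^2/\rho^4$ vectors. Their bounds hold up to logarithmic factors and require $\eps$ to be below $\rho$ by a logarithmic factor. Constrained versions are studied in \citet{LN26} and in work cited there. In these problems the null hypothesis is simple and an outlier spoils one independent summand. In ours the null hypothesis contains an unknown function, the data are dependent, and an outlier spoils products at every lag.

We find the minimax separation, with no logarithmic gap, for spectral densities of smoothness $\eta>1/2$ that are bounded above and away from zero. The result holds for all lengths and all contamination fractions, against an adversary who sees both series. It shows that the rate of \citet{NKE26} survives contamination if and only if both fractions are $\mathcal O(n^{-1/2})$. Beyond that point there are two further regimes, of the form that the results for independent data suggest when $p=\rho^{-1/\eta}$. It also shows that contaminating a fraction of the longer series is as harmful as contaminating the same fraction of the shorter one, however great the difference in length. The test uses the smoothness class and the fractions, but its level holds without any smoothness.

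Analyses of trimmed quadratic statistics lose logarithms because the adversary may select the most influential observations. We avoid quadratic statistics altogether. Instead, we superpose many independent alternatives until their sum becomes visible to a robust estimator. If one alternative could be hidden by changing few observations, then the sum could be hidden one term at a time, which is a contradiction. Duality turns this into a test. The argument also closes the logarithmic gap in the problem of \citet{N22} and \citet{CHLLN23}.

\section{Problem Statement}

For $k=1,2$, let $\mathbf X_k$ consist of $n_k$ consecutive values of a centered stationary Gaussian process with autocovariance $\gamma_k$ and spectral density $f_k(x)=\sum_{h\in\mathbb Z}\gamma_k(h)\cos(hx)$. The two series are independent. The covariance matrix of $\mathbf X_k$ is the Toeplitz matrix $T_{n_k}(f_k)$, whose eigenvalues lie between $\inf f_k$ and $\sup f_k$. We use the norm
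\[
\|f_k\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}f_k(x)^2\,dx=\sum_{h\in\mathbb Z}\gamma_k(h)^2 .
\]
Fix $0<c<M_0$ and $M_1>0$, and let $l$ be the largest integer strictly below $\eta$. The class $\mathcal F_\eta$ consists of the even $2\pi$-periodic functions with
\[
c\le f\le M_0,\qquad |f^{(l)}(x)-f^{(l)}(y)|\le M_1|x-y|^{\eta-l}.
\]

Let $d(x,y)$ be the number of coordinates in which the vectors $x$ and $y$ differ. We observe $\mathbf Y_1$ and $\mathbf Y_2$, about which it is known only that
\begin{equation}\label{eq:cont}
d(\mathbf X_k,\mathbf Y_k)\le\eps_kn_k,\qquad k=1,2 .
\end{equation}
The positions and values of the outliers may be random and may depend on $f_1$, $f_2$ and both clean series. Tests may be randomized. The contamination may depend on the test, but not on its random draws. The hypotheses are
\[
\mathrm H_0:\ f_1=f_2\in\mathcal F_\eta\qquad\text{against}\qquad \mathrm H_1:\ (f_1,f_2)\in\mathcal B^1(\rho),
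\]
where $\mathcal B^1(\rho)=\{(f_1,f_2)\in\mathcal F_\eta^2:\|f_1-f_2\|_2\ge\rho\}$. For a test $\psi$ with values in $\{0,1\}$, set
\[
\alpha(\psi)=\sup_{\mathrm H_0}\P(\psi=1),\qquad \beta(\psi,\rho)=\sup_{\mathrm H_1}\P(\psi=0).
\]
Both suprema also run over all contaminations satisfying \eqref{eq:cont}, and a supremum over the empty set is zero. The following notion is standard \citep{B02,IS03}.

\begin{definition}
For $\alpha,\beta\in(0,1)$, the $(\alpha,\beta)$-minimax separation boundary $\rho^*$ is the infimum of those $\rho$ for which some test satisfies $\alpha(\psi)\le\alpha$ and $\beta(\psi,\rho)\le\beta$.
\end{definition}

We label the series so that $n_1\ge n_2$, and write
\[
n=n_2,\qquad \eps=\max\{\eps_1,\eps_2\},\qquad \eps_*=\max\{\eps,n^{-1/2}\}.
\]
We will show that $\rho^*$ is of order
\begin{equation}\label{eq:rate}
\varphi=\max\bigl\{(\eps_*^2/n)^{\frac{\eta}{4\eta+1}},\ \eps_*\bigr\}
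=\max\bigl\{n^{-\frac{2\eta}{4\eta+1}},\ (\eps^2/n)^{\frac{\eta}{4\eta+1}},\ \eps\bigr\}.
\end{equation}

\section{Testing procedure}

The test evaluates one function twice: on the two series, and on their normalized sum and difference. The function is chosen so that no single observation can move it much. Throughout, $G$ is called \emph{$L$-Lipschitz} if it is continuous and $|G(x)-G(y)|\le L\,d(x,y)$ for all $x,y$. We set
\[
N=\lceil\varphi^2/\eps_*^2\rceil .
\]

\subsection{Data transformation}

\begin{enumerate}
\item {\bf Window selection:} Choose uniformly at random one of $\lfloor n_1/n\rfloor$ disjoint windows of length $n$ in the longer series. Let $Y=(Y_1,Y_2)\in\R^{2n}$ consist of this window and the shorter series, and let $X=(X_1,X_2)$ be the corresponding clean values.

\item {\bf Pilot estimation, only if $N\ge2$:} Let $\bar Y_{k,t}$ be $Y_{k,t}$ clipped to $[-\log n,\log n]$, and set $J=\lceil\eps_*^{-1/(3\eta)}\rceil$. For $0\le h<J$, compute
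\[
\hat\gamma_k(h)=\frac1{n-h}\sum_{t=1}^{n-h}\bar Y_{k,t}\bar Y_{k,t+h},\qquad
\tilde\gamma_k(h)=\hat\gamma_k(h)+\eps_*^{1/3}J^{-1/2}\zeta_{k,h},
\]
where the $\zeta_{k,h}$ are independent standard Gaussian draws. Put
\[
\tilde f_k(x)=\tilde\gamma_k(0)+2\sum_{h=1}^{J-1}\tilde\gamma_k(h)\cos(hx),
\]
and let $g$ be obtained from $\tilde f_1$ by rounding each $\tilde\gamma_1(h)$ to a multiple of $1/n$.

\item {\bf Rotation:} Form $RY$, where $R(x_1,x_2)=2^{-1/2}(x_1+x_2,\,x_1-x_2)$.
\end{enumerate}

The added noise, as in the Gaussian mechanism of differential privacy \citep{DR14}, prevents the adversary from steering the pilot. The rotation is the device of \citet{P39} for comparing two variances. If $f_1=f_2$, then $RX$ has the same law as $X$. Outliers remain sparse after rotation, since $d(Rx,Ry)\le2d(x,y)$.

The following proposition is the core of the paper. It is proved in Appendix~\ref{apx:prop}.

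\begin{proposition}\label{prop}
Let $\eta>1/2$. There are $A_0,c_0,n_0>0$, depending only on $\eta,c,M_0,M_1$, with the following property. Let $n\ge n_0$ and $A\ge A_0$, and let $\Theta\subset\mathcal B^1(A\varphi)$ be closed in the uniform norm. If $N\ge2$, assume also that for some function $g$ and some $\tau>0$,
\begin{equation}\label{eq:local}
N\tau^2\log n\le c_0,\qquad \max_{k=1,2}\|f_k-g\|_\infty\le\tau\quad\text{for all }(f_1,f_2)\in\Theta .
\end{equation}
Then there is a $1$-Lipschitz function $G:\R^{2n}\to\R$ such that
\[
\E_{f_1,f_2}\{G(X)-G(RX)\}\ge c_0An\eps_*\qquad\text{for all }(f_1,f_2)\in\Theta .
\]
\end{proposition}

\subsection{Test statistic}

Set
\[
\omega=\frac{\min\{\alpha,\beta\}}4,\qquad B=\frac9\omega+6\Bigl(\frac{M_0}{c}\log\frac2\omega\Bigr)^{1/2},\qquad A=\max\Bigl\{A_0,\frac{3B}{c_0}\Bigr\}.
\]
If $N=1$, take $\Theta=\mathcal B^1(A\varphi)$. If $N\ge2$, let $\Theta$ consist of the pairs in $\mathcal B^1(A\varphi)$ whose two components are within $\tau=\eps_*^{1/3}\log^2n$ of the pilot $g$ in the uniform norm. We check in the proof that \eqref{eq:local} then holds for large $n$. For each of the countably many possible $\Theta$, fix in advance a function $G$ as in Proposition~\ref{prop}, with $G=0$ if $\Theta$ is empty. The statistic is
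\[
S(Y)=\frac{G(Y)-G(RY)}n .
\]
The test $\psi^*$ rejects if
\begin{equation}\label{eq:test}
S(Y)>B\eps_*,\qquad\text{or if}\qquad N\ge2\ \text{ and }\ \|\tilde f_1-\tilde f_2\|_\infty>2\eps_*^{1/3}\log n .
\end{equation}
For $n$ below a constant fixed in the proof, $\psi^*$ is defined never to reject.

\subsection{Main result}

\begin{theorem}\label{th:main}
Let $\eta>1/2$, and let $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. There are $C_*,C^*>0$, depending only on $\eta,c,M_0,M_1,\alpha,\beta$, such that the following hold for all $n_1,n_2\ge1$ and $\eps_1,\eps_2\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $f_1=f_2$ takes values in $[c,M_0]$, whether or not it is smooth, then $\psi^*$ rejects with probability at most $\alpha$ under every contamination \eqref{eq:cont}.
\item The type II error satisfies $\beta(\psi^*,C^*\varphi)\le\beta$.
\item Every test with $\alpha(\psi)\le\alpha$ has $\beta(\psi,C_*\varphi)>\beta$.
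\end{enumerate}
In particular, $C_*\varphi\le\rho^*\le C^*\varphi$, with $\varphi$ given by \eqref{eq:rate}.
\end{theorem}

The proof is in Appendix~\ref{apx:main}. Comparing the terms of \eqref{eq:rate} gives three regimes.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main},
\[
\rho^*\asymp
\begin{cases}
n^{-2\eta/(4\eta+1)}, & \eps\le n^{-1/2},\\
(\eps^2/n)^{\eta/(4\eta+1)}, & n^{-1/2}\le\eps\le n^{-\eta/(2\eta+1)},\\
\eps, & \eps\ge n^{-\eta/(2\eta+1)}.
\end{cases}
\]
\end{corollary}

Thus two series of length $n$ may contain $\mathcal O(n^{1/2})$ arbitrary values at no cost in rate, and no larger order is free. In the second regime the boundary moves from the classical testing rate to the classical estimation rate $n^{-\eta/(2\eta+1)}$. In the third, longer recordings no longer improve its order. For $\eps=0$ the theorem gives the rate of \citet{NKE26}, for a common smoothness $\eta>1/2$, with no restriction on the two lengths.

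The middle term can be explained as follows. A difference of size $\rho$ is carried by about $K=\rho^{-1/\eta}$ lags. The sum of $N$ independent, randomly signed differences has size $N^{1/2}\rho$, and an estimator sees it once $N^{1/2}\rho\asymp(K/n)^{1/2}$. Erasing the sum then requires changing a fraction of order $N^{1/2}\rho$ of the data. Erasing one difference therefore requires at least $1/N$ of that fraction, which is of order $\rho^2(n/K)^{1/2}$. Equating this to $\eps_*$ gives the rate.

\section{Application to Gaussian mean testing}

Consider $n$ independent vectors with law $\mathcal N_p(\theta,I)$. An adversary inspects them and replaces at most $\eps n$ of them. We test $\theta=0$ against $|\theta|=\rho$, where $|\cdot|$ is the Euclidean norm, and again write $\eps_*=\max\{\eps,n^{-1/2}\}$.

\begin{theorem}\label{th:mean}
Let $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. There is $C=C(\alpha,\beta)$ such that the following holds for all $n,p\ge1$, $\eps\in[0,1]$ and $\rho\in(0,1]$. A test with error probabilities at most $\alpha$ and $\beta$ exists if
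\[
\min\{\rho,\ \rho^2(n/p)^{1/2}\}\ge C\eps_*,
\]
and none exists if this minimum is at most $\eps_*/C$.
\end{theorem}

Hence, as soon as $\rho\ge C\eps$, the sample complexity is of exact order $p^{1/2}/\rho^2+p\eps^2/\rho^4$. This removes the logarithmic factors, both in the sample size and in the condition on $\eps$, from the result of \citet{N22} stated as Theorem~1.5 in \citet{CHLLN23}. The latter paper also gives a polynomial-time test, which we do not. The proof is in Appendix~\ref{apx:mean}.

\section{Discussion}

Theorem~\ref{th:main} gives a benchmark for robust comparisons of spectra. It does not give a practical procedure: the function $G$ comes from a minimax theorem, and the constants are not optimized. Whether the same rate can be reached in polynomial time is open.

The assumption $\eta>1/2$ matters chiefly in the pilot step, where the common spectrum has to be located both accurately and stably. We have not treated rougher spectra, unknown smoothness, or spectra with zeros or poles. The lower bound in the second regime uses outliers that depend on the clean data, and outliers independent of the signal may be less harmful there. The argument behind Proposition~\ref{prop} rests on the fact that the parameter can be shifted without spreading the outliers, so it may be useful in other models with this property.

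\appendix
\section{Appendix}

We write $C$ for constants that may change from line to line. They depend only on the parameters allowed in the statement being proved. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The Kullback--Leibler divergence is $\KL$, and $\Pi_K$ is the $\mathcal L_2$ projection onto cosine polynomials of degree at most $K$.

For probability measures on $\R^m$, let
\begin{equation}\label{eq:dual}
W(P,Q)=\min_{V\sim P,\ V'\sim Q}\E\,d(V,V')=\sup_{G\ 1\text{-Lipschitz}}(\E_PG-\E_QG).
\end{equation}
The equality is Kantorovich duality for the metrics $\sum_t\min\{1,j|x_t-y_t|\}$, followed by the monotone limit $j\to\infty$ \citep[Chapter~1]{V03}. The metric $W$ is jointly convex and at most $m$. It does not increase when both measures are convolved with the same law. Its connection with entrywise contamination appears in \citet{LPRT21}.

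We use two auxiliary lemmas, proved in the Supplementary Material. Their constants depend only on $0<a\le b$.

\begin{lemma}\label{lem:conc}
Let $P=\mathcal N_m(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[a,b]$. For every $1$-Lipschitz $G$, every $u>0$ and every law $Q$,
\[
P(|G-\E_PG|>u)\le2e^{-au^2/(2bm)},\qquad W(Q,P)\le\{2(b/a)\,m\,\KL(Q,P)\}^{1/2}.
\]
Stationary Gaussian laws on $\R^m$ whose spectral densities $f,g$ take values in $[a,b]$ are at $W$-distance at most $Cm\|f-g\|_2$.
\end{lemma}

\begin{lemma}\label{lem:est}
Let $1\le K\le n/2$ and $\delta\ge(K/n)^{1/2}$. Let $\mathcal G$ be the set of spectral densities $f$ with values in $[a,b]$ and $\|f-\Pi_Kf\|_2\le\delta$. There is an estimator $\hat f$ such that, for every $f\in\mathcal G$ and $V\sim\mathcal N_n\{0,T_n(f)\}$, with probability at least $0.99$,
\[
\|\hat f(y)-f\|_2\le C\{\delta+d(V,y)/n\}\qquad\text{for all }y\in\R^n .
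\]
\end{lemma}

We also use the following fact. If $\theta^1,\dots,\theta^N$ are independent symmetric elements of a Hilbert space, each of norm at least $\rho$, then
\begin{equation}\label{eq:PZ}
\P\bigl(\|\theta^1+\dots+\theta^N\|\ge N^{1/2}\rho/2\bigr)\ge3/16 .
\end{equation}
Indeed, given the summands up to sign, the squared norm $T$ of the sum satisfies $\E T\ge N\rho^2$ and $\E T^2\le3(\E T)^2$, so the Paley--Zygmund inequality applies.

\subsection{Proof of Theorem \ref{th:main}}\label{apx:main}

\begin{proof}
Steps 1--3 prove parts (i) and (ii), and Steps 4--7 prove part (iii).

\step{1}{Reduction to equal lengths}
We may assume that $n$ exceeds any given constant. For smaller $n$ we have $\varphi\ge n^{-1/2}$, so a large $C^*$ makes $\mathcal B^1(C^*\varphi)$ empty, and the test that never rejects satisfies (i) and (ii). Terms $o(1)$ below tend to zero as $n\to\infty$, uniformly in $n_1$, the fractions, the spectral densities and the contamination.

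By stationarity, $X$ is a pair of independent series of length $n$ with spectral densities $f_1$ and $f_2$. The selected window contains on average at most $\eps n_1/\lfloor n_1/n\rfloor\le2\eps n$ outliers. By Markov's inequality, with probability at least $1-\omega$,
\begin{equation}\label{eq:few}
d(X,Y)\le3\eps n/\omega .
\end{equation}

\step{2}{The pilot is nearly independent of the data}
Suppose that $N\ge2$. Then $\varphi=(\eps_*^2/n)^{\eta/(4\eta+1)}>\eps_*$. Together with $1/n\le\eps_*^2$, this gives
\[
\eps_*<n^{-\eta/(2\eta+1)}\le n^{-1/4},\qquad N\le2\eps_*^{-2/(4\eta+1)},\qquad J\le2n^{1/3}.
\]
Since $\eta>1/2$,
\[
N\tau^2\log n\le2\eps_*^{2/3-2/(4\eta+1)}\log^5n=o(1).
\]
So \eqref{eq:local} holds and the test is well defined.

With probability $1-o(1)$, no entry of $X$ exceeds $\log n$ in absolute value. On this event and \eqref{eq:few}, each $\hat\gamma_k(h)$ is within $C\eps_*\log^2n$ of the sample autocovariance of $X_k$. The latter is unbiased and has variance at most $2\|f_k\|_2^2/(n-h)\le C/n$. Hence, on \eqref{eq:few} and outside an event of probability $o(1)$,
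\[
\Bigl[\sum_{k=1,2}\ \sum_{h<J}\{\hat\gamma_k(h)-\gamma_k(h)\}^2\Bigr]^{1/2}\le CJ^{1/2}\eps_*\log^2n .
\]

Define the ideal pilot by replacing $\hat\gamma_k$ with $\gamma_k$ in the formula for $\tilde\gamma_k$. Given $(X,Y)$, the actual and ideal coefficients are Gaussian with the same covariance. On the event above, their total variation distance is at most
\[
CJ\eps_*^{2/3}\log^2n\le C\eps_*^{2/3-1/(3\eta)}\log^2n=o(1),
\]
again because $\eta>1/2$. Couple them maximally given $(X,Y)$. The ideal pilot is then independent of $(X,Y)$, and the probability that \eqref{eq:few} holds while the two pilots differ is $o(1)$. We work with the ideal pilot from now on.

It has the form $\tilde f_k=\Pi_{J-1}f_k+e_k$, where $e_k$ is a centered Gaussian cosine polynomial with pointwise variance at most $4\eps_*^{2/3}$. By Bernstein's inequality for trigonometric polynomials, $\|e_k\|_\infty$ is at most twice the maximum of $|e_k|$ over $8J$ equispaced points. Thus, with probability $1-o(1)$,
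\begin{equation}\label{eq:noise}
\|e_k\|_\infty\le\eps_*^{1/3}\log n,\qquad k=1,2 .
\end{equation}
If $f_1=f_2$, the second rule in \eqref{eq:test} does not reject on this event.

If $f_k\in\mathcal F_\eta$, Jackson's theorem and the bound on the Lebesgue constants \citep{Z02} give
\[
\|f_k-\Pi_{J-1}f_k\|_\infty\le CJ^{-\eta}\log(J+1)\le C\eps_*^{1/3}\log n .
\]
Rounding changes $\tilde f_1$ by at most $2J/n\le\eps_*^{1/3}$. Therefore, for $(f_1,f_2)\in\mathcal B^1(A\varphi)$ and on \eqref{eq:noise}, either the second rule rejects, or both $f_k$ are within $C\eps_*^{1/3}\log n\le\tau$ of $g$. In the latter case $(f_1,f_2)\in\Theta$.

\step{3}{Error probabilities}
For every $N$, the function $G$ is now independent of $X$, and $nS$ is $3$-Lipschitz. Apply Lemma~\ref{lem:conc} with $m=2n$, conditionally on $G$. With probability at least $1-\omega$,
\[
|S(X)-\E\{S(X)\mid G\}|\le6\Bigl(\frac{M_0}{cn}\log\frac2\omega\Bigr)^{1/2}.
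\]
On \eqref{eq:few} we also have $|S(Y)-S(X)|\le9\eps/\omega$, so that
\[
|S(Y)-\E\{S(X)\mid G\}|\le B\eps_* .
\]
If $f_1=f_2$, the conditional expectation is zero by rotation invariance. If $(f_1,f_2)\in\Theta$, it is at least $c_0A\eps_*\ge3B\eps_*$. Both error probabilities are therefore at most $2\omega+o(1)\le\min\{\alpha,\beta\}$. No smoothness was used under the null hypothesis, so (i) and (ii) follow.

\step{4}{Lower bounds from couplings}
For the rest of the proof, redefine $\omega=(1-\alpha-\beta)/4$. Consider a prior on $\mathrm H_0$, and a prior on $\mathcal F_\eta^2$ that gives mass at least $1-\omega$ to $\mathcal B^1(\rho)$. Suppose that the two resulting laws of the clean data have a coupling $(\mathbf X,\mathbf X')$ with
\begin{equation}\label{eq:couple}
\P\{d(\mathbf X_k,\mathbf X_k')\le\eps_kn_k\text{ for }k=1,2\}\ge1-\omega .
\end{equation}
Under $\mathrm H_0$, the adversary can draw $\mathbf X'$ given $\mathbf X$ and report it whenever \eqref{eq:cont} allows. A test of level $\alpha$ therefore rejects $\mathbf X'$ with probability at most $\alpha+\omega$. It follows that $\beta(\psi,\rho)\ge1-\alpha-2\omega>\beta$.

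Let $f_0=(c+M_0)/2$, and let $\kappa>0$ be a sufficiently small constant. Start from $f_1=f_2=f_0$, and change $f_k$ to $f_0+\kappa\eps$ for an index with $\eps_k=\eps$. By Lemma~\ref{lem:conc}, the two laws of the $k$th series are at distance at most $C\kappa\eps_kn_k$. Markov's inequality gives \eqref{eq:couple}. This proves the lower bound at $\rho=\kappa\eps$. By \eqref{eq:rate}, it remains to prove it at a constant multiple of $(\eps_*^2/n)^{\eta/(4\eta+1)}$.

\step{5}{The prior}
Set $K=\lceil(n/\eps_*^2)^{1/(4\eta+1)}\rceil$ and $u=\kappa K^{-\eta}$. Then $K\le n$, the number $u$ has the required order, and
\begin{equation}\label{eq:u}
u^2(n/K)^{1/2}\le\kappa^2\eps_* .
\end{equation}
Fix a nonzero smooth function $v:\R\to[0,1]$ with compact support in $(0,1)$. For $\vartheta\in[-1,1]^K$, put
\[
f_\vartheta(x)=f_0+u\sum_{j=1}^K\vartheta_j\,v(K|x|/\pi-j+1),\qquad |x|\le\pi .
\]
For small $\kappa$ these functions belong to $\mathcal F_\eta$, and
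\[
\|f_\vartheta-f_{\vartheta'}\|_2=c_vuK^{-1/2}|\vartheta-\vartheta'|,\qquad c_v^2=\textstyle\int v^2 .
\]
Let $\vartheta$ be uniform on the cube and fix any $\vartheta'$. Each coordinate satisfies $|\vartheta_j-\vartheta_j'|\le\omega/2$ with probability at most $\omega/2$. With probability at least $1-\omega$, at most half of the coordinates do so, and then $\|f_\vartheta-f_{\vartheta'}\|_2\ge c_v\omega u/3$. Both alternative priors below therefore give mass at least $1-\omega$ to $\mathcal B^1(c_v\omega u/3)$.

\step{6}{The cases $\eps_*=n^{-1/2}$ and $\eps_*=\eps_2$}
Keep $f_1=f_0$, and compare $f_2=f_0$ with $f_2=f_\vartheta$. Denote the resulting laws of $\mathbf X_2$ by $P_0$ and $\bar P$. Put $D_\vartheta=T_n(f_\vartheta-f_0)/f_0$, so that $\|D_\vartheta\|\le u/f_0\le1/2$. For an independent copy $\vartheta'$, Gaussian integration and the series for the log-determinant give
\[
\int\Bigl(\frac{d\bar P}{dP_0}\Bigr)^2dP_0=\E\det(I-D_\vartheta D_{\vartheta'})^{-1/2}\le e^{Cnu^4}\,\E\exp\{\tr(D_\vartheta D_{\vartheta'})/2\}.
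\]
The trace equals $\vartheta^\T\Gamma\vartheta'$ for a Gram matrix $\Gamma$. Since $\|D_\vartheta\|_F^2\le Cnu^2|\vartheta|^2/K$, we have $\|\Gamma\|\le Cnu^2/K$. By Hoeffding's lemma, the last expectation is at most $\exp(K\|\Gamma\|^2/8)$. Jensen's inequality, $K\le n$ and \eqref{eq:u} now yield
\[
\KL(\bar P,P_0)\le Cn^2u^4/K\le C\kappa^4n\eps_*^2 .
\]
If $\eps_*=n^{-1/2}$, Pinsker's inequality gives a coupling in which the two samples coincide with probability at least $1-C\kappa^2$. If $\eps_*=\eps_2$, Lemma~\ref{lem:conc} gives $W(\bar P,P_0)\le C\kappa^2\eps_2n$. In both cases \eqref{eq:couple} holds.

\step{7}{The case $\eps_*=\eps_1$}
Under the null hypothesis take $f_1=f_2=f_\vartheta$. Under the alternative draw $f_1$ and $f_2$ independently from the same prior.

Write $\vartheta_j=2\Phi(\zeta_j)-1$, where $\zeta$ is standard Gaussian and $\Phi$ is the normal distribution function. This map is a Euclidean contraction. By \citet{T96}, any law $Q$ on $\R^K$ can be coupled with $\mathcal N_K(0,I)$ at mean squared distance at most $2\,\KL\{Q,\mathcal N_K(0,I)\}$. Draw $\mathbf X_2$ with spectral density $f_\vartheta$, and apply this to the posterior law of $\zeta$ given $\mathbf X_2$. We obtain a uniform vector $\vartheta'$, independent of $\mathbf X_2$, with
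\[
\E|\vartheta-\vartheta'|^2\le2\,\mathcal I(\zeta;\mathbf X_2)\le2\sup_\vartheta\KL[\mathcal N_n\{0,T_n(f_\vartheta)\},P_0]\le Cnu^2,
\]
where $\mathcal I$ denotes mutual information.

Given $(\vartheta,\vartheta',\mathbf X_2)$, draw $(\mathbf X_1,\mathbf X_1')$ from a $W$-optimal coupling of the series of length $n_1$ with spectral densities $f_\vartheta$ and $f_{\vartheta'}$. Then $(\mathbf X_1,\mathbf X_2)$ has the null mixture law, and $(\mathbf X_1',\mathbf X_2)$ has the alternative mixture law. By Lemma~\ref{lem:conc} and \eqref{eq:u},
\[
\E\,d(\mathbf X_1,\mathbf X_1')\le Cn_1uK^{-1/2}\,\E|\vartheta-\vartheta'|\le Cn_1u^2(n/K)^{1/2}\le C\kappa^2\eps_1n_1 .
\]
Hence \eqref{eq:couple} holds, and the proof is complete.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{apx:prop}

\begin{proof}
We may assume that $\Theta$ is nonempty. The proof has four steps.

\step{1}{Duality and symmetrization}
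For a prior $\nu$ on $\Theta$, let $P_\nu$ and $P_\nu^R$ be the mixture laws of $X$ and $RX$. The set $\Theta$ is compact by the Arzel\`a--Ascoli theorem, so the priors form a weakly compact convex set. The map $(G,\nu)\mapsto\E_{P_\nu}G-\E_{P_\nu^R}G$ is affine in each argument. It is continuous in $\nu$, because $G$ is bounded and continuous. The minimax theorem \citep{S58} and \eqref{eq:dual} give
\[
\sup_{G\ 1\text{-Lipschitz}}\ \min_{\Theta}\ \E_{f_1,f_2}\{G(X)-G(RX)\}=\min_\nu W(P_\nu,P_\nu^R).
\]
It suffices to show that $W(P_\nu,P_\nu^R)\ge2c_0An\eps_*$ for every $\nu$.

Write $f=(f_1+f_2)/2$ and $\theta=(f_1-f_2)/2$. As bivariate stationary series, $X$ and $RX$ have spectral matrices $fI+\theta E_1$ and $fI+\theta E_0$, where
\[
E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad E_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The map $(x_1,x_2)\mapsto(x_2,-x_1)$ preserves $d$ and replaces $\theta$ by $-\theta$ in both matrices. By convexity of $W$, giving $\theta$ an independent random sign does not increase $W(P_\nu,P_\nu^R)$. It also preserves the smoothness, the separation and \eqref{eq:local}. We may thus assume that $\theta$ is symmetric.

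\step{2}{Replacing one alternative at a time}
We use a telescoping argument in the manner of Lindeberg. Draw $(f^i,\theta^i)$, $i=1,\dots,N$, independently from $\nu$, and let $\bar f=\E f^1$. The matrix functions
\[
B_{i,l}=(f^i-\bar f)I+\theta^iE_l,\qquad l=0,1,
\]
have mean zero. Define
\[
F_j=(\bar f+2)I+\sum_{i\le j}B_{i,1}+\sum_{i>j}B_{i,0},\qquad
Z_j=2I+\sum_{i<j}B_{i,1}+\sum_{i>j}B_{i,0}.
\]
For $1\le j\le N$, the function $Z_j$ is independent of $(f^j,\theta^j)$, and
\begin{equation}\label{eq:hybrid}
F_j=Z_j+(f^jI+\theta^jE_1),\qquad F_{j-1}=Z_j+(f^jI+\theta^jE_0).
\end{equation}

Let $\Omega_j$ be the event that the eigenvalues of $Z_j(x)$ lie in $[1,3]$ for all $x$. If $N=1$, it is certain. If $N\ge2$, the entries of $B_{i,l}$ are bounded by $2\tau$, and they are H\"older of order $1/2$ with a constant $C$. On a suitable grid of $CN^2$ points, every entry of $Z_j(x)$ is therefore within $1/4$ of its value at the nearest grid point. So $\Omega_j$ holds if all entries of $Z_j-2I$ are at most $1/4$ in absolute value on the grid. Since $N\le n$, Hoeffding's inequality and \eqref{eq:local} give
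\[
\P(\Omega_j^c)\le CN^2\exp\{-1/(128N\tau^2)\}\le n^{-2}
\]
for small $c_0$ and large $n_0$.

Let $Q_j$ be the mixture of the Gaussian laws on $\R^{2n}$ with spectral matrix $F_j$. If $F_j$ is not everywhere nonnegative definite, we use the identity matrix in its place. Condition on a value of $Z_j$ for which $\Omega_j$ holds. By \eqref{eq:hybrid}, the conditional versions of $Q_j$ and $Q_{j-1}$ are $P_\nu$ and $P_\nu^R$, each convolved with the Gaussian law that has spectral matrix $Z_j$. Hence
\[
W(Q_{j-1},Q_j)\le W(P_\nu,P_\nu^R)+2n\,\P(\Omega_j^c).
\]
Summing over $j$ gives
\begin{equation}\label{eq:tele}
W(Q_0,Q_N)\le N\{W(P_\nu,P_\nu^R)+2/n\}.
\end{equation}

\step{3}{The two ends are far apart}
Let $K=\lceil\varphi^{-1/\eta}\rceil$. By \eqref{eq:rate}, we have $\varphi\le1$ and $\varphi^{4+1/\eta}\ge\eps_*^2/n$. Thus, for large $n_0$,
\[
K\le2n^{2/3}\le n/2,\qquad K/n\le2\varphi^4/\eps_*^2\le2N\varphi^2 .
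\]
Jackson's theorem gives $\|h-\Pi_Kh\|_2\le C\varphi$ for $h\in\mathcal F_\eta$. Each diagonal entry $h$ of $F_0$ or $F_N$ is $\bar f+2$ plus a sum of $N$ independent centered functions, each a difference of two members of $\mathcal F_\eta$. Therefore $\E\|h-\Pi_Kh\|_2^2\le CN\varphi^2$.

Take $\delta=C_1N^{1/2}\varphi$ with $C_1\ge2$ large. Let $\mathcal G$ and $\hat f$ be as in Lemma~\ref{lem:est}, with $[a,b]=[1,M_0+3]$. By Markov's inequality and the bounds on $\P(\Omega_1^c)$ and $\P(\Omega_N^c)$, the diagonal entries of $F_0$ lie in $\mathcal G$ with probability at least $0.99$, and the same is true of $F_N$.

The two diagonal entries of $F_0$ are equal; call them $h_0$. Those of $F_N$, say $h_1$ and $h_2$, differ by $2\sum_i\theta^i$. By \eqref{eq:PZ}, with probability at least $3/16$,
\begin{equation}\label{eq:far}
\|h_1-h_2\|_2\ge AN^{1/2}\varphi/2 .
\end{equation}

Let $(V,V')$ be any coupling of $Q_0$ and $Q_N$. Adjoin to each of $V=(V_1,V_2)$ and $V'=(V_1',V_2')$ its own latent spectral matrix. Consider the event that $h_0,h_1,h_2\in\mathcal G$, that \eqref{eq:far} holds, and that the conclusion of Lemma~\ref{lem:est} holds for all four series. By a union bound, its probability is at least $3/16-0.06>1/8$. On this event, for $k=1,2$,
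\[
\|\hat f(V_k)-h_0\|_2\le C\delta,\qquad \|\hat f(V_k)-h_k\|_2\le C\{\delta+d(V_k,V_k')/n\}.
\]
The triangle inequality and \eqref{eq:far} give $AN^{1/2}\varphi/2\le C\{4\delta+d(V,V')/n\}$. For $A\ge A_0$ with $A_0$ large, the term in $\delta$ is absorbed by the left side. Therefore
\begin{equation}\label{eq:ends}
W(Q_0,Q_N)\ge AnN^{1/2}\varphi/C .
\end{equation}

\step{4}{Conclusion}
Since $N\le2\varphi^2/\eps_*^2$, inequalities \eqref{eq:tele} and \eqref{eq:ends} give
\[
W(P_\nu,P_\nu^R)\ge\frac{An\varphi}{CN^{1/2}}-\frac2n\ge\frac{An\eps_*}{2^{1/2}C}-\frac2n .
\]
As $n\eps_*\ge n^{1/2}$, this is at least $2c_0An\eps_*$ for small $c_0$ and large $n_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:mean}}\label{apx:mean}

\begin{proof}
Here $d$ counts the sample vectors that differ, and $W$ is defined accordingly. Let $P_0$ be the null law of the sample, and let $\bar P$ be its law when $\theta$ is uniform on the sphere of radius $\rho$. Put $\sigma=(p/n)^{1/2}$ and $\mu=\min\{\rho,\rho^2/\sigma\}$. We first show that
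\begin{equation}\label{eq:meanW}
W(P_0,\bar P)\ge n\mu/C .
\end{equation}
For any integer $N\ge1$, let $Q_N$ be the law of the sample when $\theta$ is a sum of $N$ independent uniform points of the sphere. Translations preserve $d$, so telescoping gives $W(P_0,Q_N)\le N\,W(P_0,\bar P)$.

The function $G(x)=\frac12\sup_{|v|=1}\sum_i\tanh\langle v,x_i\rangle$ is $1$-Lipschitz. By symmetry and the contraction inequality \citep[Chapter~11]{BLM13}, its null expectation is at most $n\sigma$. Taking $v=\theta/|\theta|$ shows that its expectation at $\theta$ is at least $n\min\{|\theta|,1\}/C$. By \eqref{eq:PZ}, for an absolute constant $c_1>0$,
\[
W(P_0,Q_N)\ge n\,[\,c_1\min\{N^{1/2}\rho,1\}-\sigma\,].
\]
If $\sigma\le c_1/2$, choose $N=\lceil\{2\sigma/(c_1\rho)\}^2\rceil$. Then $N\rho^2\le2$, and the right side is at least $c_1nN^{1/2}\rho/3$. Dividing by $N$ gives \eqref{eq:meanW}.

Now let $\sigma>c_1/2$, and let $Z$ be the $n\times p$ matrix of noise. With probability at least $0.99$, we have $|Z\theta|\le Cn^{1/2}|\theta|$ and
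\[
\|ZZ^\T-pI\|\le C\{(np)^{1/2}+n\}\le Cn\sigma
\]
\citep[Theorem~4.6.1]{V18}. On this event, for every index set $\mathcal J$ of size $m\ge n/2$,
\[
\biggl|\,\Bigl|\frac1m\sum_{i\in\mathcal J}X_i\Bigr|^2-\frac pm-|\theta|^2\biggr|\le C(|\theta|+\sigma).
\]
For a large constant $C_1$, such a sample with $\theta=0$ and such a sample with $|\theta|^2\ge C_1\sigma$ cannot agree in $n/2$ or more positions. Take $N=\lceil4C_1\sigma/\rho^2\rceil\le C\sigma/\rho^2$. Then \eqref{eq:PZ} gives $W(P_0,Q_N)\ge n/16$, and \eqref{eq:meanW} follows again.

By \eqref{eq:dual}, some $1$-Lipschitz $G$ has $\E_{\bar P}G-\E_0G\ge n\mu/C$. Average it over simultaneous orthogonal transformations of the sample vectors. The average is $1$-Lipschitz and satisfies $\E_\theta G-\E_0G\ge n\mu/C$ whenever $|\theta|=\rho$. Its fluctuations are of order at most $n^{1/2}$ by the bounded differences inequality, and contamination moves it by at most $\eps n$. Thresholding it gives the required test when $\mu\ge C\eps_*$.

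Conversely, convexity gives $\KL(\bar P,P_0)\le n\rho^2/2$. For independent uniform points $\theta,\theta'$ of the sphere, we also have
\[
\KL(\bar P,P_0)\le\log\E e^{n\langle\theta,\theta'\rangle}\le n^2\rho^4/(2p).
\]
Hence $\KL(\bar P,P_0)\le n\mu^2/2$. Pinsker's inequality bounds the total variation distance by $n^{1/2}\mu/2$. The inequality $W\le(n\,\KL/2)^{1/2}$ of \citet{M86}, valid for a product reference measure, gives $W(\bar P,P_0)\le n\mu/2$. Use the first bound if $\eps_*=n^{-1/2}$ and the second otherwise. When $\mu\le\eps_*/C$, the coupling argument in Step~4 of Appendix~\ref{apx:main} rules out every test.
\end{proof}

\section{Supplementary Material}

\subsection{Proof of Lemma \ref{lem:conc}}

\begin{proof}
Write a sample from $P$ as $V+a^{1/2}Z$, with independent $V\sim\mathcal N_m(0,\Sigma-aI)$ and $Z\sim\mathcal N_m(0,I)$. Let $\tilde G(v)=\E\,G(v+a^{1/2}Z)$. Given $V$, the bounded differences inequality bounds the moment generating function of $G-\tilde G(V)$ by $e^{\lambda^2m/8}$.

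Shifting one coordinate of $v$ by $u$ changes $\tilde G$ by at most the total variation distance between $\mathcal N(0,a)$ and $\mathcal N(u,a)$. This is at most $|u|(2\pi a)^{-1/2}$, so $\tilde G$ has Euclidean Lipschitz constant at most $\{m/(2\pi a)\}^{1/2}$. Gaussian concentration \citep[Chapter~5]{BLM13} then gives
\[
\log\E_Pe^{\lambda(G-\E_PG)}\le\lambda^2m\Bigl(\frac18+\frac b{4\pi a}\Bigr)\le\frac{\lambda^2mb}{2a}.
\]
The tail bound follows. As in \citet{BG99}, the variational formula for entropy yields
\[
\E_QG-\E_PG\le\frac{\KL(Q,P)}\lambda+\frac{\lambda mb}{2a},\qquad\lambda>0 .
\]
Optimizing over $\lambda$ and using \eqref{eq:dual} gives the transport bound. Finally, centered Gaussian laws whose covariances $\Sigma,\Sigma'$ have eigenvalues in $[a,b]$ have divergence at most $C\|\Sigma-\Sigma'\|_F^2$, and $\|T_m(f-g)\|_F^2\le m\|f-g\|_2^2$.
\end{proof}

\subsection{A lower bound for the transport distance}

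The proof of Lemma~\ref{lem:est} needs the following bound.

\begin{lemma}\label{lem:lower}
There is $C=C(a,b)$ with the following property. Let $\Sigma_0$ and $\Sigma_1$ be $n\times n$ covariance matrices with eigenvalues in $[a,b]$. Suppose that every row of $\Delta=\Sigma_1-\Sigma_0$ has Euclidean norm at most $r$, and that $\|\Delta\|_F\ge C$. Then
\[
W\{\mathcal N_n(0,\Sigma_0),\mathcal N_n(0,\Sigma_1)\}\ge\|\Delta\|_F^2/(Cr).
\]
\end{lemma}

\begin{proof}
We construct a Lipschitz substitute for a quadratic form. The recursion below has the form of the Parisi recursion in spin glass theory \citep{P13}, and its normalization is a variant of matrix scaling \citep{S64}.

\step{1}{Construction}
Let $\mu_1\ge\dots\ge\mu_k>0$ be the positive eigenvalues of $\Delta$, with orthonormal eigenvectors $e_i$. Exchanging $\Sigma_0$ and $\Sigma_1$ if necessary, we may assume that $M=\sum_i\mu_i^2\ge\|\Delta\|_F^2/2$. For $z\in\{-1,1\}^k$ and a constant $L$ chosen below, put
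\[
w(z)=\sum_{i=1}^k\mu_iz_ie_i,\qquad
H(z,x)=L^2r\sum_{t=1}^n\tanh\Bigl\{\frac{w_t(z)}{Lr}\Bigr\}\tanh\Bigl(\frac{x_t}L\Bigr).
\]
Set $\kappa=(128b)^{-1/2}$ and $\lambda_i=\kappa/\mu_i$. For a function $u:\{-1,1\}^k\to\R$, define $G_k(z,x)=H(z,x)-u(z)$ and, recursively,
\[
G_{i-1}(z_{<i},x)=\frac1{\lambda_i}\log\Bigl\{\frac12\sum_{z_i=\pm1}e^{\lambda_iG_i(z_{\le i},x)}\Bigr\}.
\]
Each step of the recursion is monotone and commutes with adding a constant. Since $H(z,\cdot)$ is $2L^2r$-Lipschitz, so is $G_0$. All these functions are smooth in $x$, with bounded derivatives.

Define a law $p(z\mid x)$ on $\{-1,1\}^k$ by the transition probabilities
\[
p(z_i\mid z_{<i},x)=\tfrac12e^{\lambda_i(G_i-G_{i-1})}.
\]
The chain rule gives $\partial G_0(x)/\partial u(z)=-p(z\mid x)$. Let $s$ be uniform on $[0,1]$. Given $s$, let $X\sim\mathcal N_n(0,\Sigma_s)$, where $\Sigma_s=\Sigma_0+s\Delta$. Given $(s,X)$, let $Z\sim p(\cdot\mid X)$.

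Choose $u$ to minimize $\E\,G_0(X)$ subject to $\sum_zu(z)=0$. A minimizer exists because
\[
G_0\ge-\min u-\sup|H|-\sum_i\lambda_i^{-1}\log2 .
\]
At the minimizer, $\E\,p(z\mid X)$ does not depend on $z$. Thus \emph{$Z$ is uniformly distributed}.

Write $w=w(Z)$ and $\xi=\nabla_xH(Z,X)$. Then $|\xi|^2\le|w|^2=M$, and
\[
|\xi_t-w_t|\le L^{-2}|w_t|\,(w_t^2/r^2+X_t^2).
\]
Each $w_t$ is a Rademacher sum with variance at most $(\Delta^2)_{tt}\le r^2$. The Khintchine and Cauchy--Schwarz inequalities give $\E(\xi_t-w_t)^2\le CL^{-4}\,\E w_t^2$. Hence
\begin{equation}\label{eq:clip}
\E|\xi-w|^2\le CL^{-4}M .
\end{equation}

Let $\mathcal A_i=\sigma(s,X,Z_{\le i})$. Differentiating the recursion in $x$ shows that $\nabla_xG_i=\E(\xi\mid\mathcal A_i)$. So the vectors $D_i=\nabla_xG_i-\nabla_xG_{i-1}$ are martingale differences, and
\begin{equation}\label{eq:mart}
\sum_{i=1}^k\E|D_i|^2\le M,\qquad q_i:=\nabla_x\log p(Z_{\le i}\mid X)=\sum_{j\le i}\lambda_jD_j .
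\end{equation}

\step{2}{The predictable part of $w$ is small}
Put $m_i=\E(Z_i\mid\mathcal A_{i-1})$ and $m=\sum_i\mu_im_ie_i$. Let $I_i=\E\log\{2^ip(Z_{\le i}\mid X)\}$, with $I_0=0$. Pinsker's inequality gives $\E m_i^2\le2(I_i-I_{i-1})$.

Since $Z$ is uniform, $I_i$ is the mutual information between $Z_{\le i}$ and $(s,X)$. Therefore
\[
I_i=\mathcal I(Z_{\le i};s)+\mathcal I(Z_{\le i};X\mid s)\le\mathcal I(X;s)+\frac b2\,\E|q_i|^2 .
\]
The first term is bounded by data processing. The second is bounded by the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(h)\le(b/2)\,\E(|\nabla h|^2/h)$, applied given $s$ to $h=p(z_{\le i}\mid\cdot)$ and summed over $z_{\le i}$. Set $\mu_{k+1}=0$. Summation by parts and \eqref{eq:mart} give
\[
\begin{split}
\E|m|^2&\le2\sum_i(\mu_i^2-\mu_{i+1}^2)I_i\\
&\le2\mu_1^2\,\mathcal I(X;s)+b\sum_j\mu_j^2\lambda_j^2\,\E|D_j|^2
\le2b^2\,\mathcal I(X;s)+M/128 .
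\end{split}
\]
Compare the law of $X$ given $s$ with the uniform mixture of these laws over $\lceil\|\Delta\|_F\rceil$ equispaced values of $s$. This shows that $\mathcal I(X;s)\le C+\log(1+\|\Delta\|_F)$. Once $\|\Delta\|_F$ exceeds a constant, we obtain
\begin{equation}\label{eq:drift}
\E|m|^2\le M/64 .
\end{equation}

\step{3}{The change in expectation}
Let $U=\Sigma_s^{-1}X$, so that $\E|\Delta U|^2\le2M/a$. Gaussian interpolation in $s$, the identity $\nabla G_0=\E(\xi\mid\mathcal A_0)$, and \eqref{eq:clip} give
\begin{equation}\label{eq:interp}
2(\E_{\Sigma_1}G_0-\E_{\Sigma_0}G_0)=\E\langle\nabla G_0,\Delta U\rangle=\E\langle\xi,\Delta U\rangle\ge\E\langle w,\Delta U\rangle-CL^{-2}M .
\end{equation}
Gaussian integration by parts, applied to $x\mapsto\sum_{z_{\le i}}z_i\,p(z_{\le i}\mid x)$, gives $\E(Z_iU)=\E(Z_iq_i)$. Moreover, $q_i=q_{i-1}+\lambda_iD_i$, and conditioning shows that
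\[
\E(Z_iq_{i-1})=\E(m_iq_{i-1}),\qquad \E(Z_iD_i)=\E\{(Z_i-m_i)\xi\}.
\]
Consequently,
\[
\E\langle w,\Delta U\rangle=\sum_i\mu_i^2\,\E(Z_i\langle e_i,q_i\rangle)
=\kappa\,\E\langle w-m,\xi\rangle+\sum_i\mu_i^2\,\E(m_i\langle e_i,q_{i-1}\rangle).
\]
By \eqref{eq:clip} and \eqref{eq:drift}, the first term on the right is at least $\kappa M(7/8-CL^{-2})$. For the second, note that $\mu_i\lambda_j\le\kappa$ when $j<i$. Orthogonality of martingale differences and Bessel's inequality give
\[
\sum_i\mu_i^2\,\E\langle e_i,q_{i-1}\rangle^2=\sum_{j<i}\mu_i^2\lambda_j^2\,\E\langle e_i,D_j\rangle^2\le\kappa^2M .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:drift}, the second term is at least $-\kappa M/8$.

For a large constant $L$, the right side of \eqref{eq:interp} is therefore at least $\kappa M/2$. Dividing $G_0$ by its Lipschitz constant and using \eqref{eq:dual}, we find that the distance is at least $\kappa M/(8L^2r)$.
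\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}

\begin{proof}
We combine pairwise tests as in \citet{L73} and \citet{B83}. Let $\mathcal M$ be a maximal $D\delta$-separated subset of $\mathcal G$ in $\mathcal L_2$, where $D\ge4$ is a large constant. If $\mathcal M$ has one element, that element is the estimator. Otherwise, distinct $g,h\in\mathcal M$ satisfy
\[
\|\Pi_K(g-h)\|_2\ge\|g-h\|_2-2\delta\ge\|g-h\|_2/2 .
\]
A volume comparison in dimension $K+1$ shows that at most $(4j+5)^{K+1}$ points of $\mathcal M$ lie within $(j+1)D\delta$ of a given one. In particular, $\mathcal M$ is finite.

The rows of $T_n(g-h)$ have norm at most $\|g-h\|_2$, and
\[
\|T_n(g-h)\|_F^2\ge\frac n2\|\Pi_K(g-h)\|_2^2\ge\frac n8\|g-h\|_2^2\ge\frac{D^2}8 .
\]
For large $D$, Lemma~\ref{lem:lower} provides $1$-Lipschitz functions $G_{gh}=G_{hg}$ with
\[
|\E_gG_{gh}-\E_hG_{gh}|\ge4c_2n\|g-h\|_2,
\]
where $c_2=c_2(a,b)>0$. Define
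\[
\Lambda(g,y)=\max_{h\in\mathcal M\setminus\{g\}}\Bigl\{\frac1n|G_{gh}(y)-\E_gG_{gh}|-c_2\|g-h\|_2\Bigr\},
\]
and let $\hat f(y)$ minimize $\Lambda(\cdot,y)$ over $\mathcal M$. For $g\ne h$, the triangle inequality gives $\Lambda(g,y)+\Lambda(h,y)\ge2c_2\|g-h\|_2$. Hence, whenever $\hat f(y)\ne g$,
\begin{equation}\label{eq:basic}
c_2\|\hat f(y)-g\|_2\le\Lambda(g,y)\le\Lambda(g,V)+d(V,y)/n .
\end{equation}

Choose $g\in\mathcal M$ with $\|f-g\|_2\le D\delta$. By Lemma~\ref{lem:conc}, $|\E_fG_{gh}-\E_gG_{gh}|\le CnD\delta$ for all $h$. By the same lemma and $n\delta^2\ge K$, the probability that $|G_{gh}(V)-\E_fG_{gh}|>c_2n\|g-h\|_2$ for some $h\ne g$ is at most
\[
2\sum_{j\ge1}(4j+5)^{K+1}\exp\{-ac_2^2j^2D^2K/(2b)\}.
\]
For large $D$ this is at most $0.01$, uniformly in $K\ge1$. Outside that event, $\Lambda(g,V)\le CD\delta$, and \eqref{eq:basic} gives the claim.
\end{proof}

\end{document}
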